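# MDPs with Unawareness and Unboundedly Many States: A Sharp Threshold for Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In an MDP with unawareness, a decision maker (DM) must discover an action before she can use it. Suppose that a hidden action survives $t$ attempts at discovery with probability about $t^{-\alpha}$. Halpern, Rong, and Saxena showed that for every $\alpha>0$, near-optimal play can be learned in time polynomial in the number of states. We determine when the dependence on the number of states can be removed. We assume that rewards are bounded, that each state has at most $k$ actions, and that the start state can be reached quickly from everywhere. We also assume that some optimal policy returns to the start at exponential rate $\lambda$, and that for each $r$, all but a fraction $r$ of its excursions stay within $O(r^{-d})$ states. The worst-case threshold is then
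$$\alpha^*=\frac{\ln k+\lambda d}{\ln k+\lambda d+\lambda}.$$
Above it, the DM can learn in a number of steps polynomial in $1/\epsilon$ and $1/\delta$, even with infinitely many states. Below it, every algorithm has average reward tending to 0 on some countable instance whose optimal average reward is 1, and finite instances require time polynomial in their size. For a DM who knows the dynamics, the threshold is only $d/(1+d)$.

## 1 INTRODUCTION

Halpern, Rong, and Saxena [8] (HRS below) introduced *MDPs with unawareness* (MDPUs) to describe a decision maker (DM) who has to find out what she can do. At each state she can play an *explore* action, which may reveal an action that was hidden from her. Write $D(1,t)$ for the chance that the $t$th attempt reveals a lone hidden action, given that the earlier attempts failed. HRS show that finite MDPUs can be learned in polynomial time if $\sum_{t\le T}D(1,t)\ge \alpha\ln T-O(1)$ for some $\alpha>0$. The value of $\alpha$ affects only the degree of the polynomial.

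One argument of that polynomial is the number of states, which in the motivating applications is enormous. Good play, however, is often concentrated. A video game has countless configurations, but an expert sees few of them. A robot can be in countless postures, but one that walks well uses a narrow range. We would like the learning time to depend only on the part of the state space that good play needs. Can the HRS bound be improved in this way?

We show that the answer depends on the value of $\alpha$. We consider countable MDPUs with bounded rewards and at most $k$ actions per state, in which a home state can be reached quickly from everywhere. We assume that one optimal policy is concentrated, in two senses. Its excursions from home last more than $h$ steps with probability $O(e^{-\lambda h})$. And for every $r$, some set of $O(r^{-d})$ states contains all but a fraction $r$ of these excursions. Other policies may behave arbitrarily. Let
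$$d^*=d+\frac{\ln k}{\lambda},\qquad \alpha^*=\frac{d^*}{1+d^*}.$$

If $\alpha<\alpha^*$, the improvement is impossible. For every algorithm there is a countable MDPU in the class on which its total reward is sublinear, although every policy of the underlying MDP earns 1 per step. Finite versions of this MDPU require time polynomial in the number of states. If $\alpha>\alpha^*$, we give an algorithm whose learning time does not depend on the number of states. Here time means the number of actions played; we make no claim of computational efficiency. We leave open the case $\alpha=\alpha^*$.

The threshold comes from an interaction between two kinds of ignorance. A DM who is aware of all actions, but does not know their effects, can always learn in this class. For a DM who knows the effects but must discover the actions, the threshold is $d/(1+d)$. Take $k=2$, $d=0.1$, and $e^{-\lambda}=0.9$. The second DM then has threshold about 0.09, while a DM facing both difficulties has threshold about 0.87. Learning the dynamics takes her to unfamiliar states, and in each of them she may be stuck until she discovers a way out. In particular, unawareness of states, which HRS regard as the easier part of the problem, can make learning impossible when there are infinitely many states to discover.

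The closest earlier results are those of HRS and their extension to continuous problems by finite discretizations [13]. Both depend polynomially on the number of states. Innes and Lascarides [9] treat factored MDPs with unawareness, using help from an expert. Among models with no cost of discovering actions, Zhu et al. [15] allow awareness of states to grow, and Chen, Pacchiano, and Zhang [7] give bounds in terms of the states reachable by *any* policy. Anselmi, Gaujal, and Rebuffi [4] remove the dependence on the state space for birth-and-death processes, and Agrawal and Agrawal [1] use a quickly reached home state in finite MDPs. We know of no earlier threshold of the kind proved here.

Our proofs use several known ideas. The lower bound combines a tree with one special leaf [11] with moment matching, as used for support-size estimation [12, 14]. The slowdown caused by heavy-tailed waiting times is familiar from trap models [6]. The algorithm uses exponential weights over policies [5], analyzed with trajectory trees [10], and discards choices of low weight, as in small-loss bandit algorithms [2, 3].

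Section 2 reviews MDPUs, and Section 3 defines the class that we study. Section 4 proves the lower bound. Section 5 gives the matching algorithm and treats the DM who knows the dynamics. Section 6 concludes.

## 2 PRELIMINARIES

**MDPUs:** The underlying MDP has a finite or countable state set $S$, a nonempty finite action set $g(s)$ at each state, transition probabilities, and a reward in $[0,1]$ for each transition. The DM starts at a state $s_0$, called *home*. On first reaching $s$, she is aware of a possibly empty set $g_0(s)\subseteq g(s)$. At each step she either makes a *move*, playing an action that she is aware of at the current state, or plays the explore action $a_0$, which leaves the state unchanged.

Suppose that $j\ge1$ actions are hidden at $s$, and that $a_0$ has failed $t-1$ times there since the last discovery at $s$. Then it reveals one of them with probability $D(j,t)$. As in HRS, $D$ is nondecreasing in $j$, and awareness is recorded separately at each state. We give $a_0$ reward 0; nonnegative rewards for it would only help our algorithm. Let $\mathrm{Rew}(t)$ be the total reward in the first $t$ steps.

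We draw the order in which the hidden actions at each state appear, and the waiting times between them, in advance. The order may have any distribution. These *discovery data* are independent across states and independent of the transitions. Let $Z_s$ be the number of plays of $a_0$ needed to reveal everything hidden at $s$.

**The discovery exponent:** A lone hidden action survives $t$ attempts with probability $F(t)=\prod_{u\le t}(1-D(1,u))$. Define
$$\alpha(D)=\liminf_{t\to\infty}\frac{\ln(1/F(t))}{\ln t}.$$
If $D(1,t)<1$ for all $t$ and $D(1,t)\to0$, this equals $\liminf_T\sum_{t\le T}D(1,t)/\ln T$. Thus it is the coefficient in the HRS condition for polynomial time [8, Corollary 5.4]. For example, $D(j,t)=\alpha/(t+\alpha)$ gives $F(t)=\Theta(t^{-\alpha})$.

**Conventions:** We write $[n]=\{1,\dots,n\}$. We use the following form of the Chernoff bound. If each of $n$ trials succeeds with conditional probability at least $p$ given the past, then fewer than $np/2$ succeed with probability at most $e^{-np/8}$.

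## 3 MDPUS WITH CONCENTRATED OPTIMAL PLAY

An *excursion* of a policy is its trajectory in the underlying MDP from home until its first return.

**Definition 3.1:** Let $k,\Delta\ge1$ be integers, and let $d,\lambda,C>0$. An MDPU belongs to $\mathcal M(k,d,\lambda,C,\Delta)$ if

- **(A1)** $|g(s)|\le k$ for all $s$;
- **(A2)** from every state, some policy of the underlying MDP reaches home within $\Delta$ steps with probability at least $1/2$;

and some stationary deterministic policy $\pi^*$, optimal for long-run average reward from home, satisfies

- **(A3)** the length $L$ of its excursion has $\Pr(L>h)\le Ce^{-\lambda h}$ for all integers $h\ge0$;
- **(A4)** for every $r\in(0,1)$, some set of at most $Cr^{-d}$ states contains its entire excursion with probability at least $1-r$.

Let $\rho$ be the average reward of $\pi^*$. If $R$ is the reward of one excursion, then $\rho=E[R]/E[L]$ by the renewal-reward theorem. The benchmark $\mathrm{Opt}(M,\epsilon,T)$ used by HRS is at most $\rho$, and the two are equal in our hard instances. Both of our bounds therefore apply to that benchmark too.

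Here is the intuition for the threshold. Suppose that the DM wants only a fraction $r$ of her excursions to meet new states. She must then play correctly down to depth $h=\ln(1/r)/\lambda$. There are $k^h=r^{-(\ln k)/\lambda}$ candidate paths, and ruling out one can cost nearly $r^{-d}$ new states. In $n$ excursions she therefore meets about $\min_r(nr+r^{-d^*})\approx n^{\alpha^*}$ states. The worst of these holds her for about $n^{\alpha^*/\alpha}$ steps, which is negligible if $\alpha>\alpha^*$ and overwhelming if $\alpha<\alpha^*$. The next two sections make this precise.

## 4 IMPOSSIBILITY RESULTS AND LOWER BOUNDS

We start with an example in which the DM has no choices to make.

**Example 4.1:** The only action at home leads to state $i\in\{1,2,\dots\}$ with probability proportional to $i^{-2}$. State $i$ has one action, which is hidden and leads home. Every move earns 1. Let $F(t)=\Theta(t^{-\alpha})$ with $0<\alpha<\theta<1/2$. With probability tending to 1, some state $i\le t^\theta$ has $Z_i>t$. Also with probability tending to 1, the least such state is drawn within $t^{2\theta}\ln t$ excursions. The DM cannot leave it by time $t$, so $\mathrm{Rew}(t)/t\to0$ in probability. ∎

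In this example $d=1$, and learning fails below $d/(1+d)$. The next theorem shows that having to choose among actions raises the bound to $\alpha^*$.

**Theorem 4.2:** *Fix $k,d,\lambda$, and suppose that $\alpha(D)<\alpha^*$. There are constants $C,\Delta,c>0$ and an infinite set $\mathcal T$ of times such that the following hold for every algorithm.*

*(a) There is an MDPU in $\mathcal M(k,d,\lambda,C,\Delta)$ on which, almost surely, $\mathrm{Rew}(t)\le t^{1-c}$ for all large $t\in\mathcal T$.*

*(b) For each large $t\in\mathcal T$, there is an MDPU in this class with at most $t^{1/c}$ states on which $\mathrm{Rew}(t)\le t^{1-c}$ with probability $1-O(1/\ln t)$.*

*In these MDPUs every move earns 1, so $\rho=1$ and every policy of the underlying MDP has return mixing time 1. The result holds even if the DM is told everything except the transition probabilities. If $\ln(1/F(t))/\ln t$ converges, then $\mathcal T$ contains all large integers.*

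For an integer $q\ge2$, let
$$d_q=\frac{q-1}{q+1}\,d,\qquad \alpha_q=\frac{\ln k+\lambda d_q}{\ln k+\lambda d_q+\lambda}.$$
Since $\alpha_q\to\alpha^*$, we can fix $q$ and $\theta$ with $\alpha(D)<\theta<\alpha_q$. Put $\gamma=e^{-\lambda}$.

We first need small sets of states that are hard to tell from large ones. Let $Q_1,\dots,Q_q$ be the Lagrange basis polynomials for the nodes $1,1/2,\dots,1/q$, and set
$$\beta=\Big(q\max_{\ell\in[q],\,x\in[0,1]}|Q_\ell(x)|\Big)^{-1}.$$
For $w>q$, a *cell* is a uniformly random subset of $[w]$ whose size is chosen in one of two ways.

- A *narrow* cell has size uniform on $[q]$.
- A *mixed* cell has size $w$ with probability $\beta$, and size $\ell\in[q]$ with probability $1/q-\beta Q_\ell(1/w)$.

The latter probabilities are nonnegative by the choice of $\beta$. They sum to 1 because $\sum_\ell Q_\ell=1$.

**Lemma 4.3:** *Draw a cell, and then draw $i\le q$ independent uniform elements from it. The resulting sequence has the same distribution for narrow and mixed cells.*

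**Proof:** Given that the size is $\ell$, a specified sequence with $u\ge1$ distinct values has probability
$$\frac{\ell(\ell-1)\cdots(\ell-u+1)}{w(w-1)\cdots(w-u+1)}\;\ell^{-i}.$$
This equals $Q(1/\ell)$ for a polynomial $Q$ of degree at most $q-1$. The mixed and narrow expectations of $Q(1/\ell)$ differ by $\beta\big(Q(1/w)-\sum_{\ell\in[q]}Q_\ell(1/w)Q(1/\ell)\big)$, which is 0 by Lagrange interpolation. ∎

**The construction:** We build a random MDPU from independent gadgets $j=1,2,\dots$. The parameters of gadget $j$ are
$$h=j^2,\quad m=\lceil e^{\lambda dh}\rceil,\quad b=\lfloor m^{(q-1)/(q+1)}\rfloor,\quad B=\lceil bk^h/j^2\rceil,\quad w=2B+q.$$
The gadget consists of a complete $k$-ary tree of depth $h$ and, for each leaf $z$, the *terminal* states $(z,i,y)$ with $i\in[m]$ and $y\in[w]$. One leaf, chosen uniformly, is *special* and receives $m$ independent narrow cells. Every other leaf receives $m$ independent mixed cells.

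Every move earns 1 and sends the DM home with probability $1-\gamma$. With the remaining probability it acts as follows.

- The single action at home leads to the root of gadget $j$ with probability $2^{-j}$.
- The $k$ actions at an internal node lead to its $k$ children.
- The single action at a leaf $z$ leads to $(z,i,y)$, where $i$ is uniform in $[m]$ and $y$ is uniform in the $i$th cell of $z$. We call this a *sample* of $z$.
- The single action at a terminal leads home.

The actions at terminals are hidden, and the DM is aware of all others. The *truncation at $J$* deletes the gadgets $j>J$ and sends their probability home.

**Lemma 4.4:** *There are $C$ and $\Delta$ such that every realization, and each of its truncations, lies in $\mathcal M(k,d,\lambda,C,\Delta)$.*

**Proof:** (A1) is clear. Under every policy and from every state, the chance of avoiding home for $i$ moves is at most $\gamma^i$. This gives (A2) and (A3).

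All policies are optimal in the underlying MDP. Let $\pi^*$ head for the special leaf of each gadget. Given $r$, let $G$ consist of home, the paths to the special leaves in gadgets $j\le\lceil\log_2(2/r)\rceil$, and the terminals reachable from the special leaves in gadgets with $\gamma^{j^2}\ge r/2$. An excursion of $\pi^*$ enters a later gadget with probability at most $r/2$. It reaches a terminal in a gadget with $\gamma^{j^2}<r/2$ with probability at most $r/2$. Otherwise it stays in $G$. Since narrow cells have at most $q$ elements,
$$|G|\le O(\ln^3(2/r))+q\sum_{j:\,e^{\lambda j^2}\le 2/r}\lceil e^{\lambda dj^2}\rceil=O(r^{-d}).\qquad ∎$$

Using the parameters of gadget $j$, define
$$V_j=B/j^3,\qquad n_j=\lceil j^2B\,2^j\gamma^{-h-2}/(1-\gamma)\rceil .$$

**Lemma 4.5:** *For every algorithm, the probability that the DM makes $n_j$ moves while visiting fewer than $V_j$ distinct terminals is $O(j^{-2})$. The probability includes the choice of the MDPU. The bound is uniform over algorithms and also holds in truncations at $J\ge j$.*

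**Proof:** We may assume that $j$ is large. For each leaf $z$ of gadget $j$, draw in advance the sequence $Y_z$ of terminals that its successive samples will produce. We compare the real process with a *null* process, in which the special leaf also has mixed cells. There are three steps.

*The null process meets many terminals.* Fix a leaf $z$. Except with probability $e^{-\beta m/8}$, at least $\beta m/2$ of its cells have size $w$. Given such cells, each of the first $B$ entries of $Y_z$ is new with conditional probability at least $\beta/4$, since $w\ge2B$. So for $i\le B$, the first $i$ entries contain at least $\beta i/8\ge i/j^3$ distinct terminals, except with probability $e^{-\beta i/32}$. For $i\le j^3$, they trivially contain at least $i/j^3$. The total failure probability over all leaves and all $i\le B$ is at most
$$k^{j^2}\Big(e^{-\beta m/8}+\sum_{i>j^3}e^{-\beta i/32}\Big)=O(j^{-2}).$$
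Outside this event, the first $B$ samples from the gadget contain at least $V_j$ distinct terminals, however they are divided among the leaves.

*The two processes usually agree.* Among $b$ samples of one leaf, some cell is used more than $q$ times with probability at most $b^{q+1}/m^q\le1/m$. Condition on a sequence of cell indices for which this does not happen. By Lemma 4.3 and the independence of the cells, the terminals then have the same distribution for narrow and mixed cells.

We can therefore couple the two processes so that the first $b$ entries at the special leaf agree with probability at least $1-1/m$, and all other randomness is shared. In the null process, the identity of the special leaf is independent of the DM's trajectory. At most $B/b$ leaves receive more than $b$ of the first $B$ samples. Hence the processes agree through the $B$th sample (or forever, if there is none), except with probability at most
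$$\frac1m+\frac{B}{bk^h}=O(j^{-2}).$$

*The DM cannot avoid sampling.* For each excursion, draw in advance the gadget index and the coins that send the DM home. These determine the number of moves in the excursion and whether it samples gadget $j$, whatever actions she chooses. An excursion has expected length at most $1/(1-\gamma)$, and samples gadget $j$ with probability $2^{-j}\gamma^{h+2}$. By Wald's identity and Markov's inequality, $n_j$ moves include $B$ such samples except with probability at most $j^{-2}$.

Combining the three steps proves the lemma. ∎

**Proof of Theorem 4.2:** Let $\mathcal T=\{t\ge2:F(t)\ge t^{-\theta}\}$. Since $\theta>\alpha(D)$, this set is infinite. It contains all large $t$ if the limit defining $\alpha(D)$ exists.

Assign independent waiting times to the terminals in order of first visit. For $t\in\mathcal T$, put $u_t=\lceil2t^\theta\ln t\rceil$. One of the first $u_t$ waiting times exceeds $t$, except with probability $(1-F(t))^{u_t}\le t^{-2}$. In that case the DM visits at most $u_t$ distinct terminals by time $t$.

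Let $j(t)$ be the least $j$ with $V_j>u_t$. Unless the event of Lemma 4.5 occurs for $j(t)$, she makes fewer than $n_{j(t)}$ moves by time $t$, so $\mathrm{Rew}(t)<n_{j(t)}$. Now
$$\ln V_j=(\ln k+\lambda d_q+o(1))j^2,\qquad \ln n_j=(\ln k+\lambda d_q+\lambda+o(1))j^2 .$$
Thus $j(t)^2=\Theta(\ln t)$ and $n_{j(t)}=t^{\theta/\alpha_q+o(1)}$. This is at most $t^{1-c}$ for large $t$ if $0<c<1-\theta/\alpha_q$.

For (a), both $\sum_t t^{-2}$ and $\sum_j j^{-2}$ converge. By the Borel–Cantelli lemma, the bound holds almost surely for all large $t\in\mathcal T$. By Fubini's theorem, it holds almost surely on some fixed realization of the MDPU.

For (b), use the truncation at $j(t)$. It has $e^{O(j(t)^2)}=t^{O(1)}$ states, which is at most $t^{1/c}$ once $c$ is small enough. The failure probability is $O(1/\ln t)$ on average over realizations, and hence for some realization. ∎

## 5 LEARNING TO PLAY NEAR-OPTIMALLY

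We now show that the threshold in Theorem 4.2 cannot be raised. The URMAX algorithm of HRS is optimistic, so it is drawn to unfamiliar states. Our algorithm, FRUGAL, instead penalizes policies for making the DM explore.

FRUGAL has two inputs, $\theta\in(0,1)$ and $c>0$. It is not given $S$, $k$, $d$, $\lambda$, $C$, $\Delta$, or $\rho$. It works in *stages* lasting exactly $T=2,4,8,\dots$ steps. Whatever is in progress at the end of a stage is interrupted. In a stage of length $T$, let
$$\eta=T^{-c},\quad U=\lceil T^{1-\theta}/\eta\rceil,\quad N=\lceil\eta^2T^\theta\rceil,\quad \kappa=\eta^3T^{\theta-1},$$
$$n=\lceil\eta^2T\rceil,\quad m=\lceil\eta^{-1/2}\rceil,\quad H=\lceil\ln^2T\rceil .$$

**Tries:** Label the actions at each state $1,2,\dots$ in the order in which the DM becomes aware of them, using a fixed order for those in $g_0$. To *try* label $a$ at state $x$, she first checks whether she is aware of an $a$th action there. If not, she plays $a_0$ a total of $U$ times; we call this a *batch*. If she is now aware of the $a$th action, she plays it. Otherwise the try *stalls*. A stall is *genuine* if $a\le|g(x)|$. There can be at most $Z_x/U$ genuine stalls at $x$ in the stage.

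**Recovery:** To *recover*, the DM tries independent random labels, choosing $a$ with probability $2^{-a}$, until she is home.

**Rounds:** A *setting* is a triple $(v,K,h)$ with $v\in\{0,1/m,\dots,1\}$ and $K,h\in[H]$. Its entries are guesses for $\rho$, for $k$, and for the relevant depth. A *round* starts at home and consists of tries with labels in $[K]$. It ends at the first stall, the first move to home, or the $h$th try.

A round is *clean* if it contains no batch and ends with a move to home. Otherwise it is *dirty*, and it is followed by a recovery. A dirty round has loss $\ell=1$. A clean round of length $L$ and reward $R$ has loss
$$\ell=\frac\kappa2+\frac{\kappa(vL-R)}{2h}\in[0,\kappa].\tag{1}$$

**Runs:** A *run* consists of up to $n$ rounds with one setting. It keeps a weight for each function $f:S\to[K]$, initially 1. Total weights are integrals with respect to the uniform product measure $\nu$ on $[K]^S$. The weight of $f$ will depend only on its values at states already visited, so this needs no knowledge of $S$.

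Say that $f$ *agrees* with a try of $a$ at $x$ if $f(x)=a$. At the $i$th try of a round, let $p_i(a)$ be the fraction of the total weight on functions that agree with the earlier tries of the round and choose $a$ at the current state. The DM picks $a$ with probability proportional to
$$\max\{p_i(a)-\eta K^{-i},\,0\}.\tag{2}$$
At the end of the round, let $\bar p$ be the fraction of the weight that agrees with the whole round. She multiplies the weights of these functions by $1-\mu\ell/\bar p$, where $\mu=\eta^2K^{-h}$.

The run stops and is *lost* as soon as it has at least $\kappa n$ dirty rounds. If it finishes $n$ rounds without this happening, it is *won* if $\sum(vL-R)\le n/m$, where the sum is over its clean rounds, and lost otherwise.

> FRUGAL$(\theta,c)$:
> **For** $T=2,4,8,\dots$, do the following for exactly $T$ steps:
> 1. Recover. List all settings in order of nonincreasing $v$, and select the first.
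> 2. Repeatedly play a run with the selected setting. After a lost run, select the next setting.
> 3. If the list is exhausted, or an $(N+1)$st batch is needed in this stage, play $a_0$ until the stage ends.

**Theorem 5.1:** *Suppose that $\alpha^*+8c\le\theta<\min\{\alpha(D),1\}$. There is a constant $C'$, depending only on $k,d,\lambda,C,\Delta,D,\theta,c$, such that on every MDPU in $\mathcal M(k,d,\lambda,C,\Delta)$ and for every $t_0\ge1$, FRUGAL$(\theta,c)$ satisfies*
$$\Pr\Big(\mathrm{Rew}(t)/t\ge\rho-C't^{-c/2}\text{ for all }t\ge t_0\Big)\ge1-C't_0^{-c/4}.$$

In the proof, implied constants depend on the same quantities as $C'$, and $T$ is assumed to be large. We first bound the cost of discovery.

**Lemma 5.2:** *Let $0<\theta<\min\{\alpha(D),1\}$. Let $X$ be a random set of states such that, for each $x$, the event $x\in X$ is independent of $Z_x$. Then $\Pr(\sum_{x\in X}Z_x\ge u)=O(E|X|\,u^{-\theta})$ for $u>0$.*

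**Proof:** By the monotonicity of $D$, each $Z_x$ is a sum of at most $k$ waiting times with tails at most $F$. So $\Pr(Z_x>u)\le kF(\lfloor u/k\rfloor)=O(u^{-\theta})$, and $E\min(Z_x,u)=O(u^{1-\theta})$. If $\sum_{x\in X}Z_x\ge u$, then $\sum_{x\in X}\min(Z_x,u)\ge u$. By independence, the latter sum has expectation $O(E|X|u^{1-\theta})$. Now apply Markov's inequality. ∎

Rule (2) avoids rounds of very small weight without favoring any other round by much.

**Lemma 5.3:** *Rule (2) is well defined. Every round that it can produce has $\bar p>\eta K^{-h}$, and the product of the probabilities of the labels chosen in that round is at most $\bar p/(1-\eta)$.*

**Proof:** Let $p_0=1$, and let $p_i$ be $p_i(a)$ for the label $a$ chosen at the $i$th try. We have
$$\sum_{a\in[K]}\big(p_i(a)-\eta K^{-i}\big)=p_{i-1}-\eta K^{-(i-1)}.$$
By induction the right side is positive, so the rule is well defined and $p_i>\eta K^{-i}$. The normalizing constant in (2) is at least the right side. The chosen label therefore has probability at most $(p_i-\eta K^{-i})/(p_{i-1}-\eta K^{-(i-1)})$, and the product of these bounds telescopes. ∎

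In particular, $\mu\ell/\bar p\le\eta$, so all weights stay positive.

Now put $r=\eta\kappa=T^{-(1-\theta+4c)}$ and $h=\lceil\ln(1/r)/\lambda\rceil$, and let $G$ be the set given by (A4) for this $r$. Since $1+d^*=1/(1-\alpha^*)$ and $1-\theta+4c\le1-\alpha^*-4c$, we have $r^{-(1+d^*)}\le T^{1-4c}$. Also $k^h\le kr^{-(\ln k)/\lambda}$ and $|G|+\ln T=O(r^{-d})$. Hence
$$k^h(|G|+\ln T)=O(r^{-d^*})=O(\eta^8T^\theta).\tag{3}$$
This is where the threshold enters. Call a setting *correct* if it is $(v,k,h)$ for this $h$ and some $v\le\rho$.

**Lemma 5.4:** *Fix discovery data with $\sum_{x\in G}Z_x\le|G|U$. Given any preceding history, a run with a correct setting is lost with probability at most $1/T$.*

**Proof:** Index the completed rounds by $j$. Round $j$ multiplies the total weight by exactly $1-\mu\ell_j$, so the final total weight is at most $\exp(-\mu\sum_j\ell_j)$.

Let $\mathcal F$ be the set of functions that assign the label of $\pi^*(x)$ to each $x\in G$. Then $\nu(\mathcal F)=k^{-|G|}$. Let $\varphi_j$ be the $\nu$-fraction of $\mathcal F$ that agrees with round $j$. Bound the total weight below by the weight of $\mathcal F$, apply Jensen's inequality, and use $\ln(1-z)\ge-z/(1-\eta)$ for $z\in[0,\eta]$. This gives
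$$\mu\sum_j\ell_j\le|G|\ln k+\frac1{1-\eta}\sum_j\frac{\mu\ell_j\varphi_j}{\bar p_j}.\tag{4}$$

To bound the last sum, generate the transitions of round $j$ from a fresh table, which holds an independent successor for each depth, state, and action. The table determines an excursion of $\pi^*$. Call this excursion *typical* if it has length at most $h$ and stays in $G$. Let $y_j$ be its loss (1) if it is typical, and 1 otherwise.

By (A3) and (A4), the excursion is atypical with probability $O(r)$, and
$$E[L;\text{ atypical}]\le h\Pr(\text{atypical})+\sum_{i\ge h}\Pr(L>i)=O(hr).\tag{5}$$
Since $E[vL-R]\le0$ and $R-vL\le L$, we get $E[vL-R;\text{ typical}]\le O(hr)$. Therefore
$$E[y_j]\le\kappa/2+O(r)=(1/2+O(\eta))\kappa .$$

Suppose that $\varphi_j>0$ and $\ell_j>y_j$. Then the excursion is typical, and the round follows it as long as no batch occurs. If there were no batch, we would have $\ell_j=y_j$. So the round contains a batch at some $x\in G$, begun while $\pi^*(x)$ was hidden. There are at most $\sum_{x\in G}\lceil Z_x/U\rceil\le2|G|$ such rounds, and each contributes at most $\eta$ to the last sum in (4). That sum is thus at most $2\eta|G|+\sum_{j\le n}X_j$, where
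$$X_j=\mu y_j\varphi_j/\bar p_j\in[0,\eta],$$
and $X_j=0$ if round $j$ is not completed.

Given the past and the table, each $f$ agrees with at most one complete round. By Lemma 5.3, the probability of that round is at most $\bar p/(1-\eta)$. Averaging over $f\in\mathcal F$ shows that $X_j$ has conditional expectation at most $\mu y_j/(1-\eta)$. Since $e^z\le1+(1+\eta)z$ on $[0,\eta]$,
$$E[e^{X_j}\mid\text{past}]\le\exp\big((1/2+O(\eta))\mu\kappa\big).$$
By Markov's inequality, $\sum_jX_j\le(1/2+O(\eta))\mu\kappa n+\ln T$ with probability at least $1-1/T$.

Finally, $\mu\kappa n\ge\eta^7T^\theta k^{-h}$, so (3) gives $|G|+\ln T=O(\eta\mu\kappa n)$. Substituting in (4),
$$\sum_j\ell_j\le(1/2+O(\eta))\kappa n .$$
Hence there are fewer than $\kappa n$ dirty rounds. If all $n$ rounds are completed, subtract $\kappa/2$ from each loss and drop the dirty rounds, whose terms remain positive. By (1), the clean rounds satisfy $\sum(vL-R)\le O(\eta hn)\le n/m$. So the run is not lost. ∎

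A recovery may meet further hidden actions, and the resulting stalls may lead to still more. The next lemma shows that this process stays under control.

**Lemma 5.5:** *With probability $1-O(\sqrt\eta)$, for every $u\le T$, the first $u$ steps of the stage earn at least $\rho u-O(\sqrt\eta\,T)$.*

**Proof:** *Discovery times.* Let $X$ be the set of states at which $a_0$ has been played by the end of the stage. By step 3, each stage adds at most its own value of $N+1$ states. These values grow geometrically, so $|X|=O(N)$. The discovery data at $x$ have no effect before $a_0$ is first played there, so the event $x\in X$ is independent of $Z_x$. Since $\sqrt\eta NU\ge\eta^{3/2}T$, Lemma 5.2 gives
$$\sum_{x\in X}Z_x\le\sqrt\eta\,NU\tag{6}$$
except with probability $O(\eta^{2-3\theta/2})=O(\sqrt\eta)$. By Lemma 5.2 and (3), the hypothesis of Lemma 5.4 fails with probability
$$O(|G|^{1-\theta}U^{-\theta})=O(\eta^{8(1-\theta)+\theta})=O(\eta).$$

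*Dirty rounds and recoveries.* A won run takes at least $n$ steps, and at most $(m+1)H^2$ runs are lost. So the stage has $O(\eta^{-2})$ runs. Each has at most $\lceil\kappa n\rceil$ dirty rounds, where $\kappa n\ge\eta^5T^\theta\ge1$. There are therefore $O(\kappa T)=O(\eta N)$ dirty rounds and recoveries.

Split each recovery into blocks of $\Delta$ tries, the last of which may be shorter. Call a block *productive* if it reaches home, contains a genuine stall, or is interrupted. Condition on the discovery data and on the history before a block. The policy in (A2) can be taken to be deterministic, and its trajectory reaches home within $\Delta$ steps with probability at least $1/2$. The DM's random labels match its actions along that trajectory with probability at least $2^{-k\Delta}$. If both events occur, the block is productive. So each block is productive with conditional probability at least $2^{-k\Delta-1}$.

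By the Chernoff bound, except with probability $e^{-\Omega(N)}$, either fewer than $\lfloor N/(2\Delta)\rfloor$ blocks are begun or $\Omega(N)$ blocks are productive. Under (6), there are at most $\sqrt\eta N$ genuine stalls, and hence only $O(\sqrt\eta N)$ productive blocks. So the first alternative holds, and recoveries use at most $N/2$ tries.

Dirty rounds, together with any interrupted round, use $O(H\eta N)=o(N)$ tries. Every batch occurs in one of the tries just counted, so the batch limit is never reached. These tries take at most $N(U+1)=O(\eta T)$ steps in total.

*Clean rounds.* By Lemma 5.4, no run with a correct setting is lost, except with probability $O(\eta^{-2}/T)=O(\eta)$. The list contains a correct setting with $v>\rho-1/m$. So the list is not exhausted, and every run has $v>\rho-1/m$.

The clean rounds of the lost runs, and of the run in progress at time $u$, take at most $((m+1)H^2+1)nH=O(\eta T)$ steps. In a won run, the clean rounds satisfy
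$$\sum(\rho L-R)\le\frac1m\sum L+\frac nm .$$
There are at most $T/n$ won runs, so their total shortfall is at most $2T/m\le2\sqrt\eta\,T$. Each of the remaining $O(\eta T)$ steps falls short of $\rho$ by at most 1. ∎

**Proof of Theorem 5.1:** By a union bound, the conclusion of Lemma 5.5 holds in all stages with $T\ge\sqrt{t_0}$, except with probability $O(t_0^{-c/4})$. The earlier stages take at most $2\sqrt{t_0}$ steps. For $t\ge t_0$, summing over the stages begun by time $t$ gives
$$\rho t-\mathrm{Rew}(t)\le2\sqrt t+O(t^{1-c/2})=O(t^{1-c/2}).$$
Small values of $t_0$ are covered by enlarging $C'$. ∎

**Corollary 5.6:** *Fix $k,d,\lambda$. If $\alpha(D)>\alpha^*$, then for all $C,\Delta$, one algorithm has the following guarantee throughout $\mathcal M(k,d,\lambda,C,\Delta)$. With probability at least $1-\delta$, its average reward is at least $\rho-\epsilon$ at all times beyond a bound that is polynomial in $1/\epsilon$ and $1/\delta$ and independent of $|S|$. If $\alpha(D)<\alpha^*$, then for some $C,\Delta$ no bound independent of $|S|$ is possible, even for finite MDPUs and $\epsilon=\delta=1/2$.*

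**Proof:** Apply Theorems 5.1 and 4.2(b). ∎

We finish by separating the two sources of difficulty. If the DM is aware of all actions, then $D$ plays no role. We may take $D\equiv1$, so Theorem 5.1 applies for all $k,d,\lambda$. At the other extreme, call a DM *informed* if she knows the underlying MDP and recognizes each action on discovering it, but must still discover it before playing it.

**Proposition 5.7:** *If $\alpha(D)>d/(1+d)$, an informed DM can achieve $\mathrm{Rew}(t)/t\to\rho$ almost surely on every MDPU in $\mathcal M(k,d,\lambda,C,\Delta)$. If $\alpha(D)<d/(1+d)$, then for some $C,\Delta$ this class contains an MDPU with $\rho=1$ on which every informed DM has $\liminf_t\mathrm{Rew}(t)/t=0$ almost surely.*

**Proof:** For the first claim, she follows $\pi^*$, exploring whenever its action is hidden. The set $X_n$ of states in her first $n$ excursions is independent of the discovery data. Apply (A4) and (5) with $r=n^{-1/(1+d)}$ and $h=\lceil\ln(1/r)/\lambda\rceil$ to get
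$$E|X_n|=O(r^{-d}+nhr)=O(n^{d/(1+d)}\ln n).$$
Choose $\theta<\min\{\alpha(D),1\}$ and $\sigma\in(0,1)$ with $\sigma\theta>d/(1+d)$. By Lemma 5.2, the probabilities $\Pr(\sum_{x\in X_n}Z_x\ge n^\sigma)$ are summable over $n=2,4,8,\dots$. So almost surely she explores for $o(n)$ steps during her first $n$ excursions. The claim follows from the renewal-reward theorem.

For the second claim, note that $\alpha^*=d/(1+d)$ when $k=1$. Apply Theorem 4.2(a), with $k=1$, to the algorithm that moves whenever it can. The resulting MDPU belongs to the class for every $k$. It has one action per state, so once the transitions and waiting times are fixed, no DM makes more moves by time $t$ than that algorithm does. ∎

## 6 CONCLUSION

For finite MDPUs, every positive discovery exponent permits learning in time polynomial in the number of states. We have shown that, for MDPUs with concentrated optimal play, this dependence can be removed when the exponent exceeds $\alpha^*$ and cannot be removed in general when it is smaller. The cost of not knowing the dynamics is that $d$ is replaced by $d+(\ln k)/\lambda$.

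Two questions remain. The first is what happens at $\alpha(D)=\alpha^*$, where we expect lower-order terms in $F$ to matter. The second concerns efficiency. Our constant $C'$ grows exponentially with $k\Delta$, and we have no efficient way to maintain FRUGAL's weights. It would be interesting to know whether a computationally efficient algorithm can reach the same threshold.
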